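\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\def\dbE{\mathbb{E}}\def\dbF{\mathbb{F}}\def\dbM{\mathbb{M}}\def\dbP{\mathbb{P}}\def\dbR{\mathbb{R}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}\def\cQ{\mathcal{Q}}\def\cR{\mathcal{R}}\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}\def\cX{\mathcal{X}}
\def\les{\leqslant}\def\ges{\geqslant}\def\e{\varepsilon}\def\f{\varphi}
\def\lan{\langle}\def\ran{\rangle}\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
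\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf Mean-Field Stochastic Linear-Quadratic Problems with Random Coefficients:
When Open-Loop Solvability Yields State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study mean-field stochastic linear-quadratic problems with bounded random coefficients, which may appear
inside and outside the expectations. The problem is only assumed to be open-loop solvable at every initial pair.
A state feedback is required to have a closed graph in $L^2$, and it is called optimal if its closed-loop
system has an optimal solution for every initial state.
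We prove that a given state equation has an optimal feedback for every open-loop solvable cost if and only if
the control does not enter the diffusion.
The positive half holds more generally whenever the null directions of the effective control weight produce no noise.
One affine feedback, for which we give a formula, then generates the optimal control of least norm at all initial pairs.
For the negative half, every state equation with a controlled diffusion is given a positive semidefinite cost
that is uniquely open-loop solvable and has no optimal feedback, linear or nonlinear.
An explicit example shows that the failure also occurs with plain expectations and a single random coefficient.

\medskip
\noindent{\bf Keywords.}
mean-field linear-quadratic control, random coefficients, open-loop solvability, weak closed-loop solvability,
closed operator, state feedback.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49N10, 49N35, 49N80.

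\section{Introduction}

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\dbP)$,
let $\dbF=\{\cF_t\}$ be its augmented filtration, and fix $T>0$. Put
$$\cX_t=L^2_{\cF_t}(\Omega;\dbR^n),\qquad \cV_t=L^2_{\cF_t}(\Omega;\dbR^m),\qquad \cU[t,T]=L^2_\dbF(t,T;\dbR^m).$$
For random vectors we write $(\xi,\eta)=\dbE\lan\xi,\eta\ran$ and $\|\xi\|^2=(\xi,\xi)$.
By a {\it mean-field coefficient} we mean a family of operators
\begin{equation}\label{coef}
\cA(s)\xi=A(s)\xi+\bar A(s)\,\dbE[\tilde A(s)\xi],\qquad s\in[0,T],
\end{equation}
where $A,\bar A,\tilde A$ are bounded, progressively measurable matrix processes of compatible finite sizes.
Sums, products and adjoints of such families have the same form.
For an {\it initial pair} $(t,\xi)$, with $t\in[0,T)$ and $\xi\in\cX_t$, and a {\it control} $u\in\cU[t,T]$,
the {\it state equation} is
\begin{equation}\label{state}
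dX(s)=(\cA X+\cB u+b)\,ds+(\cC X+\cD u+\sigma)\,dW(s),\quad s\in[t,T];\qquad X(t)=\xi,
\end{equation}
and the {\it cost functional} is
\begin{equation}\label{cost}
\begin{aligned}
J(t,\xi;u)&=(\cG X(T),X(T))+2(g,X(T))\\
&\quad+\int_t^T\big[(\cQ X,X)+2(\cS X,u)+(\cR u,u)+2(q,X)+2(\rho,u)\big]ds.
\end{aligned}
\end{equation}
All the operators here have the form \eqref{coef}, and no sign is imposed on the weights.

\medskip
{\bf Problem (MF-SLQ).} Given $(t,\xi)$, minimize $J(t,\xi;u)$ over $u\in\cU[t,T]$.
\medskip

When $b,\sigma,g,q,\rho$ vanish, we speak of Problem (MF-SLQ)$^0$, with cost $J^0$ and value function $V^0$.
If the expectation terms in \eqref{coef} are deleted as well, what remains is a classical linear-quadratic (LQ)
problem with the matrix coefficients $A,B,C,D,G,Q,S,R$. We call it Problem (SLQ).

For deterministic coefficients, Yong \cite{Yong} treated the mean and the fluctuation of the state by two Riccati equations.
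Following Sun, Li and Yong \cite{SLY}, open-loop and closed-loop solvability were characterized in \cite{Sun} and \cite{LSY},
and the first is strictly weaker.
Wang, Sun and Yong \cite{WSY} introduced weak closed-loop strategies, whose gains may be singular, in order to represent an
optimal control of a merely open-loop solvable problem by feedback.
Sun and Wang \cite{SW} carried this over to the mean-field case, and their paper is our starting point.

Random coefficients destroy the splitting into mean and fluctuation, except in conditional models such as \cite{Pham,MWY}.
The general model \eqref{state}--\eqref{cost} and its optimality system are due to Wei, Yong and Yu \cite{WYY}.
Xiong and Xu \cite{XX} used Lagrange multipliers that depend on the initial state, with a uniformly positive control weight,
and Shao, Xu and Zhang \cite{SXZ} studied a terminal mean-field cost.
The closest work is that of Wei and Yong \cite{WY}. Under positivity conditions they characterize the existence of a bounded
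optimal feedback operator, and they construct one under further conditions on the diffusion terms.
Without mean-field terms, feedback was obtained by Tang \cite{Tang} in the definite case and by Sun, Xiong and Yong \cite{SXY}
under uniform convexity; see also \cite{LWZ}. For degenerate problems without mean-field terms, Zhang, Yang and Meng \cite{ZYM}
describe the value by a Riccati equation with a compensating measure.

Before asking whether a feedback exists, one must decide how singular it may be.

\begin{example}\label{ex:1}
Let $dX=\one_{[0,1/2]}(s)u\,ds$ and $J=\dbE|X(1)|^2$. This problem is open-loop solvable, and for $t<\frac12$ optimality
means $X(\frac12)=0$. Suppose that $u=\Theta X+\bar\Theta\dbE[X]+v$, where $\Theta,\bar\Theta$ are deterministic and locally
square-integrable on $(t,1)$. For the initial states $0$ and $1$, the difference of the two means is nonzero near $t$ and solves
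a linear equation on $(t,\frac12]$. Hence it cannot vanish at $\frac12$.

So the local square-integrability in \cite[Definition 2.4 and Theorem 4.7]{SW} has to be given up.
(The one-sided intervals in the proof of \cite[Proposition 4.3]{SW} need not have a finite subcover.)
It is not imposed in the current arXiv version of \cite{WSY}. A similar interior singularity appears in \cite[Section 6.3]{ZYM}.
\end{example}

We therefore impose no condition in time. We only ask that, at almost every time, the feedback has a closed graph
in $\cX_s\times\cV_s$. The question of \cite{SW} becomes:
{\it if the coefficients are random and optimal controls exist at all initial pairs, is there an optimal state feedback,
and what is it?}
We show that the answer depends on the way the control acts on the noise.

Let $P_s$ be the value matrix of Problem (SLQ), which we prove to exist, and let $\Sigma=\cR+\cD^*P\cD$.
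Theorem \ref{thm:main} says that if Problem (MF-SLQ) is open-loop solvable and
\begin{equation}\label{ker}
\ker\Sigma(s)\subseteq\ker\cD(s),\qquad\text{a.e. }s\in(0,T),
\end{equation}
then one affine feedback generates the optimal control of least norm at every initial pair. Its gain is
$$\Theta=-\Sigma^\dag\big[\cS+\cB^*\cP+\cD^*(P\cC+\Lambda)\big]-\pi\cB^*\cK .$$
Here $\cP$ is the value operator, $\cK$ measures the least energy of an optimal control, $\pi$ projects onto $\ker\Sigma$,
and $\Lambda$ is a multiplication plus a Hilbert--Schmidt operator.
Condition \eqref{ker} is automatic if $\cD=0$, and it also follows from a convexity condition much weaker than uniform convexity.
Theorem \ref{thm:neg} goes the other way. For {\it every} state equation with $\cD\ne0$ there is a positive semidefinite,
uniquely open-loop solvable cost that has no optimal feedback, not even a nonlinear one.
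Thus open-loop and weak closed-loop solvability are equivalent for all costs exactly when $\cD=0$ (Theorem \ref{thm:iff}).

Two limits should be kept in mind. We do not claim that the closed-loop system has only one solution.
This is true under the extra assumptions of Corollary \ref{cor:D0}, and it cannot be achieved in general (Remark \ref{rem:nonunique}).
Also, an individual problem that violates \eqref{ker} may still have an optimal feedback.

Section \ref{sec:pre} contains the definitions and the basic properties of least-norm optimal controls.
Section \ref{sec:adj} expresses the adjoint process through the current state and control.
Section \ref{sec:wcl} constructs the feedback, and Section \ref{sec:neg} proves the converse.
Section \ref{sec:ex} gives a counterexample that can be solved in closed form.

\section{Preliminaries}\label{sec:pre}

We write $\dbE_t=\dbE[\,\cdot\,|\cF_t]$, and $|\cdot|$ for Euclidean and Hilbert--Schmidt norms.
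The letter $K$ denotes a constant that may change from line to line.
Square-integrable adapted processes are also regarded as Bochner square-integrable functions of time, and controls are extended
by zero to $[0,T]$. The inner product and norm of $\cU[0,T]$ carry the subscript $\cU$.
If $M$ is a bounded self-adjoint operator and $y$ is in its range, $M^\dag y$ is the solution of $Mx=y$ orthogonal to $\ker M$.
The following assumptions are in force throughout.

\medskip
\noindent{\bf(H1)} $\cA,\cB,\cC,\cD$ are mean-field coefficients, and $b,\sigma\in L^2_\dbF(0,T;\dbR^n)$.

\smallskip
\noindent{\bf(H2)} $\cQ,\cS,\cR$ are mean-field coefficients, and $\cG$ has the form \eqref{coef} with bounded $\cF_T$-measurable
matrices. The operators $\cG,\cQ,\cR$ are self-adjoint and the matrices $G,Q,R$ are symmetric.
Moreover $g\in\cX_T$, $q\in L^2_\dbF(0,T;\dbR^n)$ and $\rho\in\cU[0,T]$.

\begin{definition}
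Problem (MF-SLQ) is ({\it uniquely}) {\it open-loop solvable} if $J(t,\xi;\cdot)$ has a (unique) minimizer for every initial
pair $(t,\xi)$. A minimizer is called an {\it optimal control}.
\end{definition}

\begin{definition}\label{def:wcl}
A {\it weak closed-loop strategy} is a family of maps $\f(s,\cdot)$, each from a subset of $\cX_s$ into $\cV_s$, whose graphs
are closed in $\cX_s\times\cV_s$ for a.e.\ $s$. It is {\it affine} if these graphs are affine subspaces.
\begin{enumerate}[(i)]
\item A control $u\in\cU[t,T]$ is an {\it outcome} of $\f$ at $(t,\xi)$ if the solution of \eqref{state} satisfies
$u(s)=\f(s,X(s))$ for a.e.\ $s\in(t,T)$.
\item The strategy is {\it optimal on $(t,T)$} if, for every $\xi\in\cX_t$, some outcome at $(t,\xi)$ is an optimal control.
\item Problem (MF-SLQ) is {\it weakly closed-loop solvable} if for each $t\in[0,T)$ some strategy is optimal on $(t,T)$.
\end{enumerate}
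\end{definition}

Any map that sends $L^2$-convergent sequences to sequences converging in probability has a closed graph,
once it is restricted to the states at which its value is square-integrable.
So the definition admits all laws $\Theta(s)\xi+\bar\Theta(s)\dbE[\xi]+v(s)$ with finite random gains, however badly integrable.
It also admits bounded operator gains and continuous nonlinear laws.

To a pair $(\xi,u)$ we associate the solution $(X,Y,Z)$ of
\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
dX&=(\cA X+\cB u)\,ds+(\cC X+\cD u)\,dW,& X(t)&=\xi,\\
dY&=-(\cA^*Y+\cC^*Z+\cQ X+\cS^*u)\,ds+Z\,dW,& Y(T)&=\cG X(T).
\end{aligned}\right.
\end{equation}
These equations and \eqref{state} have unique square-integrable solutions, which satisfy the usual $L^2$ estimates \cite{WYY}.
Let $\mathfrak b_t$ be the symmetric bilinear form with $\mathfrak b_t(\xi,u;\xi,u)=J^0(t,\xi;u)$. It\^o's formula gives
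\begin{equation}\label{dual}
\mathfrak b_t(\xi,u;\xi',u')=(Y(t),\xi')+\int_t^T(\cB^*Y+\cD^*Z+\cS X+\cR u,\,u')\,ds.
\end{equation}
Hence, as in \cite{WYY}, $u$ is optimal for Problem (MF-SLQ)$^0$ at $(t,\xi)$ if and only if $J^0(t,0;\cdot)\ges0$ and
\begin{equation}\label{stat}
\cB^*Y+\cD^*Z+\cS X+\cR u=0.
\end{equation}
As in \cite{SLY,WSY,SW}, we select the optimal control that is obtained by adding $\e\|u\|_\cU^2$ to the cost and letting $\e\to0$.

\begin{lemma}\label{lem:least}
Let Problem {\rm(MF-SLQ)} be open-loop solvable. Then so is Problem {\rm(MF-SLQ)}$^0$.
Denote their optimal controls of least norm by $u^{t,\xi}$ and $U_t\xi$, respectively.
\begin{enumerate}[\rm(i)]
\item $U_t:\cX_t\to\cU[t,T]$ is bounded and linear, and $u^{t,\xi}-u^{t,\xi'}=U_t(\xi-\xi')$.
\item In both problems, the restriction to $[s,T]$ of a least-norm optimal control with state $X$ is the least-norm optimal
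control at $(s,X(s))$.
\item For every $\eta\in\cX_T$, the map $t\mapsto U_t\dbE_t\eta\in\cU[0,T]$ is Borel measurable.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J(t,\xi;u)=(M_tu,u)_\cU+2(N_t\xi+n_t,u)_\cU+J(t,\xi;0)$, where $M_t,N_t$ are bounded and $n_t$ is absent in $J^0$.
Solvability means that $M_t\ges0$ and that $N_t\xi+n_t$ is in the range of $M_t$ for all $\xi$.
Then $n_t$ and $N_t\xi$ are in that range, and by the spectral theorem
$$u^{t,\xi}=-M_t^\dag(N_t\xi+n_t),\qquad U_t\xi=-M_t^\dag N_t\xi=-\lim_{\e\downarrow0}(M_t+\e)^{-1}N_t\xi.$$
The Banach--Steinhaus theorem gives (i).

The tail of an optimal control is optimal, and replacing it by another optimal tail gives an optimal control.
Since the squared norm is additive in time, (ii) follows.

The operator $M_t=\one_{[t,T]}M_0\one_{[t,T]}$ is strongly continuous in $t$. The vector $N_t\dbE_t\eta$ is continuous in $t$,
by \eqref{dual} and the $L^2$ estimates. So $U_t\dbE_t\eta$ is a pointwise limit of continuous functions, which proves (iii).
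\end{proof}

From here to the end of Section \ref{sec:wcl}, Problem (MF-SLQ) is open-loop solvable.
The {\it extremal} from $(t,\xi)$ is the solution $z=(X,u,Y,Z)$ of \eqref{FBSDE}--\eqref{stat} with $u=U_t\xi$. Define
$$\cP(t)\xi=Y(t),\qquad \cK(t)=U_t^*U_t,\qquad \kappa(t)=\|U_t\|,\qquad F_k=\{t\in(0,T):\kappa(t)\les k\}.$$
By \eqref{dual}, $\cP(t)$ is self-adjoint and $V^0(t,\xi)=(\cP(t)\xi,\xi)$. Also $\|\cP(t)\|\les K(1+\kappa(t))$,
and $Y(s)=\cP(s)X(s)$ along extremals by Lemma \ref{lem:least}(ii).
As Example \ref{ex:1} shows, $\kappa$ need not be locally bounded.
We shall use only that the sets $F_k$, $k\ges1$, are Borel and cover $(0,T)$.
Constants that depend on $k$ are written $K_k$.

\begin{lemma}\label{lem:dense}
There are countably many extremals, with initial times $t_j$ and states $X_j$, such that $\{X_j(s):t_j<s\}$ is dense in $\cX_s$
for all but countably many $s\in(0,T)$.
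\end{lemma}

\begin{proof}
Take all rational initial times and, for each of them, a countable dense set of initial states.
The states reached at time $s$ by extremals starting at time $t<s$ form a linear space, which increases with $t$ by
Lemma \ref{lem:least}(ii). So it suffices to show that a vector $\eta\in\cX_s$ orthogonal to all these spaces is zero.

All but countably many $s\in F_k$ are limits of a strictly increasing sequence $r_i\in F_k$.
Put $\eta_i=\dbE_{r_i}\eta$, so that $\eta_i\to\eta$. Let $\xi_i$ be the state at time $s$ of the extremal from $(r_i,\eta_i)$.
The sequence $\xi_i$ is bounded, and $\|\dbE_{r_i}\xi_i-\eta_i\|\les K_k\sqrt{s-r_i}\,\|\eta\|$. Therefore
$0=(\xi_i,\eta)=(\xi_i,\eta-\eta_i)+(\dbE_{r_i}\xi_i,\eta_i)\to\|\eta\|^2$.
\end{proof}

\section{A Representation of the Adjoint Process}\label{sec:adj}

To obtain a feedback from \eqref{stat}, we must express $Z(s)$ through $X(s)$ and $u(s)$.
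It\^o's formula cannot be applied to $\cP X$, because $\cP$ is nonlocal in $\omega$ and may jump in time.
Instead we compare with Problem (SLQ). In \cite{SW} the mean-field terms are removed by taking initial states with mean zero.
With random coefficients this role is played by random signs.

\begin{lemma}\label{lem:local}
Let $0<t<T$ and $\xi\in\cX_t$. Then Problem {\rm(SLQ)} has an optimal control at $(t,\xi)$ of norm at most $\kappa(t)\|\xi\|$.
\end{lemma}

\begin{proof}
Let $\chi_j$ be independent, symmetric, $\cF_t$-measurable random signs. Then $\dbE[\chi_j\eta]\to0$ for every integrable $\eta$.
By dominated convergence, $\chi_j\cA\chi_j\to A$ and $\chi_j\cA^*\chi_j\to A^\top$ strongly on $L^2_\dbF(t,T)$.
The other coefficients, and $\cG$, behave in the same way.
It follows that $\chi_j\cA\chi_jf_j\to Af$ weakly whenever $f_j\to f$ weakly.

The number $J^0(t,0;\chi_jv)\ges0$ is the cost of $v$ for the coefficients $\chi_j\cA\chi_j,\dots,\chi_j\cG\chi_j$.
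It converges to the cost of $v$ in Problem (SLQ) at $(t,0)$, so that problem is convex.

Next let $z_j$ be the extremal from $(t,\chi_j\xi)$. Then $\chi_jz_j$ solves \eqref{FBSDE}--\eqref{stat} for the conjugated
coefficients and the initial state $\xi$. These processes and their terminal states are bounded in $L^2$.
Passing to weak limits in the integrated equations, we obtain a solution of the optimality system of Problem (SLQ).
Its control has norm at most $\kappa(t)\|\xi\|$.
\end{proof}

Parts (i) and (ii) of Lemma \ref{lem:least} now apply to Problem (SLQ) at positive times.
Multiplication by an $\cF_t$-measurable sign preserves its cost and the norm of controls, and therefore maps its extremals to
extremals. By linearity, the same holds for $\cF_t$-measurable indicators.
Approximating $\xi$ by simple random vectors, we see that the extremal of Problem (SLQ) from $(t,\xi)$ has the form
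$$z^0(s)=\Psi_t(s)\xi,\qquad X^0(s)=\Phi_t(s)\xi,\qquad Y^0(t)=P_t\xi,$$
with matrix processes $\Psi_t,\Phi_t$ and a symmetric $\cF_t$-measurable matrix $P_t$.
Such matrix flows go back to \cite{Tang,SXY}; we shall not need to invert them.
Applying the $L^2$ estimates to $\xi=\one_\Xi x$ with $\Xi\in\cF_t$ gives
\begin{equation}\label{bound}
|P_t|^2+\dbE_t|\Phi_t(T)|^2+\dbE_t\int_t^T|\Psi_t(s)|^2ds\les K_k\quad\text{a.s.},\qquad t\in F_k.
\end{equation}
By Lemma \ref{lem:least}(ii), $\Psi_t=\Psi_s\Phi_t(s)$ on $[s,T]$, and $Y^0(s)=P_sX^0(s)$.

Consider the mean-field coefficient, acting on $z=(X,u,Y,Z)$,
$$\cH=\begin{pmatrix}\cQ&\cS^*&\cA^*&\cC^*\\ \cS&\cR&\cB^*&\cD^*\\ \cA&\cB&0&0\\ \cC&\cD&0&0\end{pmatrix},
\qquad \cH z=Hz+\bar H\,\dbE[\tilde Hz].$$
The matrix $H$ is symmetric. Let $\dbM=\dbR^{d}\times L^2(0,T;\dbR^{d'})$, where $d$ and $d'$ are the numbers of rows of
$\tilde G$ and $\tilde H$. Define $\cM_t:\cX_t\to\dbM$ and an $\cF_t$-measurable random linear map $\Gamma_t:\dbR^n\to\dbM$ by
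\begin{align*}
\cM_t\xi&=\big(\dbE[\tilde GX(T)],\ \one_{[t,T]}\dbE[\tilde Hz]\big),\\
\Gamma_tx&=\dbE_t\big[\big(\bar G^\top\Phi_t(T)x,\ \one_{[t,T]}\bar H^\top\Psi_tx\big)\big],
\end{align*}
where $z$ is the extremal of Problem (MF-SLQ)$^0$ from $(t,\xi)$. For $t\in F_k$ we have $\|\cM_t\|+|\Gamma_t|\les K_k$ a.s.

\begin{lemma}\label{lem:Y}
For $0<t\les s<T$, the extremal from $(t,\xi)$ satisfies $Y(s)=P_sX(s)+\Gamma_s^*\cM_t\xi$.
In particular, $\cP(t)=P_t+\Gamma_t^*\cM_t$.
\end{lemma}

\begin{proof}
Let $z^0$ be the extremal of Problem (SLQ) from $(s,\eta)$.
The four components of $\cH z$ are minus the drift of $Y$, zero, the drift of $X$, and the diffusion coefficient of $X$.
The same is true of $Hz^0$. Hence
$$\frac{d}{dr}\big[(Y,X^0)-(Y^0,X)\big]=(Hz^0,z)-(\cH z,z^0)=-\big\lan\dbE[\tilde Hz],\dbE[\bar H^\top z^0]\big\ran.$$
At $r=T$ the bracket equals $\lan\dbE[\tilde GX(T)],\dbE[\bar G^\top X^0(T)]\ran$. Integration over $[s,T]$ gives
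$(Y(s)-P_sX(s),\eta)=\lan\cM_t\xi,\dbE[\Gamma_s\eta]\ran_\dbM$ for all $\eta\in\cX_s$.
\end{proof}

The next estimate takes the place of a Riccati equation. It uses no information about the times outside $F_k$.

\begin{lemma}\label{lem:QV}
For all $t_0<t_1<\dots<t_N$ in $F_k$,
$$\sum_{i=0}^{N-1}\dbE\big[|P_{t_{i+1}}-P_{t_i}|^2+|\Gamma_{t_{i+1}}-\Gamma_{t_i}|^2\big]\les K_k.$$
\end{lemma}

\begin{proof}
Fix $t<s$ in $F_k$ and put $h=s-t$, $\phi=\Phi_t(s)$ and $e=\dbE_t\int_t^s\Psi_t^\top\Psi_t\,dr$.
The drifts and diffusion coefficients of $X^0$ and $Y^0$ are bounded by a multiple of $|z^0|$.
So there is a constant $K_*$, depending only on the data, such that for $x\in\dbR^n$
\begin{equation}\label{incr}
\begin{gathered}
|(\dbE_t\phi-I)x|^2\les K_*h\lan ex,x\ran,\\
\dbE_t|(\phi-I)x|^2+\dbE_t|(P_s\phi-P_t)x|^2\les K_*\lan ex,x\ran.
\end{gathered}
\end{equation}

{\it Step 1: The sum of $\dbE[\tr e]$ over the partition is at most $K_k$.}

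By \eqref{incr}, $\dbE_t[\phi^\top\phi]\les(1+h)I+2K_*e$. Let $\delta=1/(4K_*)$ and
$\Pi_t=\delta I+\dbE_t\int_t^T\Psi_t^\top\Psi_t\,dr$. On $F_k$ we have $\delta I\les\Pi_t\les K_kI$, and
$$\Pi_t=\delta I+e+\dbE_t[\phi^\top(\Pi_s-\delta I)\phi]\ges\tfrac12e-\delta hI+\dbE_t[\phi^\top\Pi_s\phi].$$
Put $\hat\Pi=(\dbE_t[\Pi_s^{-1}])^{-1}\les K_kI$. Apply $\lan\Pi_sa,a\ran\ges2\lan a,y\ran-\lan\Pi_s^{-1}y,y\ran$ with
$a=\phi x$ and $y=\hat\Pi x$, and then use \eqref{incr}:
\begin{align*}
\dbE_t\lan\Pi_s\phi x,\phi x\ran&\ges\lan\hat\Pi x,x\ran+2\lan(\dbE_t\phi-I)x,\hat\Pi x\ran\\
&\ges\lan\hat\Pi x,x\ran-\tfrac14\lan ex,x\ran-K_kh|x|^2.
\end{align*}
Thus $\Pi_t-\hat\Pi\ges\frac14e-K_khI$. Since $\Pi\mapsto\tr\Pi^{-1}$ is convex on positive definite matrices,
$$\dbE_t\tr\Pi_s^{-1}-\tr\Pi_t^{-1}=\tr\hat\Pi^{-1}-\tr\Pi_t^{-1}\ges\tr[\Pi_t^{-2}(\Pi_t-\hat\Pi)]\ges K_k^{-1}\tr e-K_kh.$$
The expectations of the left side telescope, and $0\les\tr\Pi_t^{-1}\les n/\delta$. This proves Step 1.

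{\it Step 2: The increments of $P$ and $\Gamma$.}

From $P_s-P_t=(P_s\phi-P_t)-P_s(\phi-I)$, \eqref{bound} and \eqref{incr}, we get $\dbE_t|P_s-P_t|^2\les K_k\tr e$.

Let $\Gamma^\flat$ be the part of $\Gamma_t$ with values in $\{0\}\times L^2(t,s;\dbR^{d'})$.
Then $\Gamma_t=\Gamma^\flat+\dbE_t[\Gamma_s\phi]$ and $\lan\Gamma_t,\Gamma^\flat\ran=|\Gamma^\flat|^2\les K\tr e$. Consequently
$$\Gamma_t-\dbE_t\Gamma_s=\Gamma^\flat+\dbE_t[(\Gamma_s-\Gamma_t)(\phi-I)]+\Gamma_t(\dbE_t\phi-I),$$
and $v=\dbE_t|\Gamma_s-\Gamma_t|^2$ satisfies
\begin{align*}
v&=\dbE_t|\Gamma_s|^2-|\Gamma_t|^2+2\lan\Gamma_t,\Gamma_t-\dbE_t\Gamma_s\ran\\
&\les\dbE_t|\Gamma_s|^2-|\Gamma_t|^2+K_k\big(\tr e+\sqrt{v\tr e}+\sqrt{h\tr e}\big).
\end{align*}
Hence $v\les2(\dbE_t|\Gamma_s|^2-|\Gamma_t|^2)+K_k(\tr e+h)$. Take expectations, sum over the partition, and use Step 1.
\end{proof}

Call $t$ {\it regular} if there are $k$ and $s_j>t$ with $t,s_j\in F_k$, $h_j=s_j-t\to0$, and
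\begin{equation}\label{reg}
\dbE\big[|P_{s_j}-P_t|^2+|\Gamma_{s_j}-\Gamma_t|^2\big]=O(h_j).
\end{equation}
Almost every $t$ is regular. Indeed, let $\nu(r)$ be the supremum of the sums in Lemma \ref{lem:QV} over finite sequences in
$F_k\cap(0,r]$. The function $\nu$ is bounded and nondecreasing, and the left side of \eqref{reg} is at most $\nu(s_j)-\nu(t)$.
At almost every $t\in F_k$, the function $\nu$ is differentiable and $t$ is a limit of larger points of $F_k$.
For regular $t$ we write $\Delta_j=W(s_j)-W(t)$.

We can now prove the main result of this section.

\begin{proposition}\label{prop:Z}
For a.e.\ $t$ there is a bounded linear operator $\Lambda(t):\cX_t\to L^1_{\cF_t}(\Omega;\dbR^n)$ such that every extremal satisfies
\begin{equation}\label{Z}
Z(t)=P_t\big[\cC(t)X(t)+\cD(t)u(t)\big]+\Lambda(t)X(t)
\end{equation}
for a.e.\ $t$ after its initial time. The operator $\Lambda(t)$ is the sum of the multiplication by a square-integrable random
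matrix and a Hilbert--Schmidt operator on $\cX_t$.
\end{proposition}

\begin{proof}
Let $t$ be regular. By \eqref{reg} and the conditional Cauchy--Schwarz inequality, the sequences
$$h_j^{-1}\dbE_t[(P_{s_j}-P_t)\Delta_j],\qquad h_j^{-1}\dbE_t[(\Gamma_{s_j}-\Gamma_t)\Delta_j]$$
are bounded in $L^2$. Pass to a subsequence along which they converge weakly to $P'$ and $\Gamma'$, and set
$\Lambda(t)\xi=P'\xi+(\Gamma')^*\cM_t\xi$. The second term is Hilbert--Schmidt because $\dbE|\Gamma'|^2<\infty$.
This construction does not involve any particular extremal.

Now take an extremal and put $\beta=\cC X+\cD u$. Almost every $t$ is regular and is a Lebesgue point, in the mean-square sense,
of $z$ and $\cH z$. At such a time,
$$X(s_j)-X(t)=\beta(t)\Delta_j+o(\sqrt{h_j}),\qquad Y(s_j)-Y(t)=Z(t)\Delta_j+o(\sqrt{h_j})\qquad\text{in }L^2.$$
Lemma \ref{lem:Y}, applied from $(t,X(t))$, gives
\begin{align*}
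Y(s_j)-Y(t)&=P_t[X(s_j)-X(t)]+(P_{s_j}-P_t)X(t)+(\Gamma_{s_j}-\Gamma_t)^*\cM_tX(t)\\
&\quad+(P_{s_j}-P_t)[X(s_j)-X(t)].
\end{align*}
Take the inner product with $h_j^{-1}\Delta_j\eta$, where $\eta\in\cX_t$ is bounded.
The left side tends to $(Z(t),\eta)$. The first three terms on the right tend, in sum, to $\dbE\lan P_t\beta(t)+\Lambda(t)X(t),\eta\ran$.
By H\"older's inequality the last term is $O(\|P_{s_j}-P_t\|_{L^4})$, and this tends to zero by \eqref{bound} and \eqref{reg}.
\end{proof}

Mean-field coefficients are also bounded on $L^1$. So for a.e.\ $s$ we have bounded operators
$$\Sigma=\cR+\cD^*P\cD:\cV_s\to\cV_s,\qquad \cL=\cS+\cB^*\cP+\cD^*(P\cC+\Lambda):\cX_s\to L^1_{\cF_s}(\Omega;\dbR^m).$$
By \eqref{stat} and \eqref{Z}, every extremal satisfies
\begin{equation}\label{first}
\Sigma(s)u(s)+\cL(s)X(s)=0,\qquad\text{a.e. }s.
\end{equation}
The proof of the next lemma identifies $(\Sigma(t)w,w)$ as the cost per unit time of using the control $w$ for a short time and
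acting optimally afterwards.

\begin{lemma}\label{lem:spike}
Let $\lambda\ges0$ be a bounded progressively measurable process such that
\begin{equation}\label{conv}
J^0(0,0;u)\ges\dbE\int_0^T\lambda\,|\cD u|^2ds,\qquad\forall u\in\cU[0,T].
\end{equation}
Then, for a.e.\ $t$, $(\Sigma(t)w,w)\ges\dbE[\lambda(t)|\cD(t)w|^2]$ for all $w\in\cV_t$.
Taking $\lambda=0$, we always have $\Sigma\ges0$.
\end{lemma}

\begin{proof}
Let $t$ be regular and a mean-square Lebesgue point of $\cR(\cdot)w$, $\cD(\cdot)w$ and $\sqrt{\lambda(\cdot)}\cD(\cdot)w$ for all
$w\in\cV_T$. By separability, almost every $t$ is of this kind.
Fix $w\in\cV_t$ and put $\eta=\cD(t)w$. Let $u_j$ be zero before $t$, equal to $w$ on $[t,s_j)$, and optimal afterwards.
Its state is $O(\sqrt{h_j})$ on $[t,s_j]$ and equals $\eta\Delta_j+o(\sqrt{h_j})$ at $s_j$.
By Lemma \ref{lem:Y} and $\dbE[\Gamma_t\eta\Delta_j]=0$,
\begin{align*}
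J^0(0,0;u_j)&=h_j(\cR(t)w,w)+\dbE\big[\lan P_{s_j}\eta,\eta\ran\Delta_j^2\big]\\
&\quad+\big\lan\cM_{s_j}(\eta\Delta_j),\dbE[(\Gamma_{s_j}-\Gamma_t)\eta\Delta_j]\big\ran_\dbM+o(h_j).
\end{align*}
The third term is $O(h_j^{3/2})$. The second is $h_j(P_t\eta,\eta)+o(h_j)$, because $P_{s_j}\to P_t$ boundedly in probability and
the integrable variables $|\eta|^2\Delta_j^2/h_j$ all have the same law.
Divide \eqref{conv} by $h_j$ and let $j\to\infty$.
\end{proof}

\section{Weak Closed-Loop Solvability}\label{sec:wcl}

Equation \eqref{first} determines $u(s)$ only modulo $\ker\Sigma(s)$. A second equation comes from the minimality of the norm.
Let $\pi(s)$ be the orthogonal projection of $\cV_s$ onto $\ker\cR(s)\cap\ker\cD(s)$.
It is the strong limit of the powers of $I-\e(\cR^2+\cD^*\cD)$ for a small $\e>0$, so it maps controls to controls.

\begin{lemma}\label{lem:second}
Every extremal satisfies
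\begin{equation}\label{second}
\pi(s)\big[u(s)+\cB(s)^*\cK(s)X(s)\big]=0,\qquad\text{a.e. }s.
\end{equation}
\end{lemma}

\begin{proof}
Since $\pi\cR=0$ and $\pi\cD^*=0$, \eqref{stat} gives $\pi(\cS+\cB^*\cP)X=0$ along every extremal. By Lemma \ref{lem:dense},
\begin{equation}\label{range}
\pi(s)[\cS(s)+\cB(s)^*\cP(s)]=0,\qquad\text{a.e. }s.
\end{equation}

Let $w\in\cU[t,T]$ satisfy $w=\pi w$ and vanish outside $F_k$.
Let $X^r,u^r$ be the state and control of the extremal from $(r,\cB(r)w(r))$, and define
$$v=w+\int_t^Tu^r\,dr.$$
The Bochner integral exists by Lemma \ref{lem:least}(iii), since $\|u^r\|_\cU\les K_k\|w(r)\|$.
As $\cD w=0$, the stochastic Fubini theorem shows that $X^v(s)=\int_t^sX^r(s)\,dr$ is the homogeneous state of $v$ from $(t,0)$.
Expand one argument of the bilinear form and use $\cR w=0$, \eqref{dual}, \eqref{stat} and \eqref{range}:
\begin{align*}
J^0(t,0;v)&=\int_t^T(\cS X^v+\cR v,w)\,dr+\int_t^T\mathfrak b_r\big(\cB(r)w(r),u^r;X^v(r),v|_{[r,T]}\big)\,dr\\
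&=\int_t^T\big((\cS+\cB^*\cP)X^v,w\big)\,dr=0.
\end{align*}
Since $M_t\ges0$, this means $v\in\ker M_t$. The control $u=U_t\xi$ of an extremal is orthogonal to $\ker M_t$, and
$u|_{[r,T]}=U_rX(r)$. Therefore
$$0=(u,v)_\cU=\int_t^T(u+\cB^*\cK X,w)\,dr.$$
The function $r\mapsto\cK(r)X(r)=U_r^*(u|_{[r,T]})$ is measurable by Lemma \ref{lem:least}(iii), and it is bounded on $F_k$.
So we may take $w=\one_{F_k}\pi(u+\cB^*\cK X)$, which gives \eqref{second} on each $F_k$.
\end{proof}

The following is our first main theorem.

\begin{theorem}\label{thm:main}
Let {\rm(H1)} and {\rm(H2)} hold. Suppose that Problem {\rm(MF-SLQ)} is open-loop solvable and that \eqref{ker} holds.
Then for a.e.\ $s$ the operator
\begin{equation}\label{Theta}
\Theta(s)=-\Sigma(s)^\dag\cL(s)-\pi(s)\cB(s)^*\cK(s),
\end{equation}
with domain $\{\xi\in\cX_s:\cL(s)\xi\in\Sigma(s)\cV_s\}$, is closed and densely defined.
Let $\hat u=u^{0,0}$, and let $\hat X$ be its state. Then
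$$\f(s,\xi)=\hat u(s)+\Theta(s)[\xi-\hat X(s)]$$
is an affine weak closed-loop strategy, and at every initial pair the optimal control of least norm is an outcome of $\f$.
In particular, $\f$ is optimal on every $(t,T)$.
\end{theorem}

\begin{proof}
By \eqref{ker}, $\ker\Sigma=\ker\cR\cap\ker\cD$, so $\pi$ is the projection onto $\ker\Sigma$. Hence the graph of $\Theta(s)$ is
$$\big\{(\xi,w)\in\cX_s\times\cV_s:\ \Sigma w+\cL\xi=0,\ \ \pi(w+\cB^*\cK\xi)=0\big\}.$$
It is closed, being the common kernel of two continuous linear maps.
By \eqref{first} and \eqref{second}, every extremal satisfies $u(s)=\Theta(s)X(s)$ for a.e.\ $s$.
Lemma \ref{lem:dense} then shows that the domain is dense.

Let $X$ be the state of $u^{t,\xi}$. By Lemma \ref{lem:least}, $u^{t,\xi}-\hat u=U_t(\xi-\hat X(t))$ on $[t,T]$.
So $X-\hat X$ and $u^{t,\xi}-\hat u$ are the state and control of an extremal, and $u^{t,\xi}(s)=\f(s,X(s))$ for a.e.\ $s$.
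\end{proof}

\begin{corollary}\label{cor:equiv}
Let {\rm(H1)} and {\rm(H2)} hold. Suppose that $\cD=0$, or that \eqref{conv} holds with a bounded process $\lambda>0$,
which need not be bounded away from zero. Then Problem {\rm(MF-SLQ)} is open-loop solvable if and only if it is
weakly closed-loop solvable.
\end{corollary}

\begin{proof}
For an open-loop solvable problem, \eqref{ker} is trivial in the first case and follows from Lemma \ref{lem:spike} in the second.
The converse implication is contained in Definition \ref{def:wcl}.
\end{proof}

When $\cD=0$, the gain can be computed by the perturbation procedure of \cite{WSY,SW}.
Let $\cP_\e$ be the value operator for the cost $J^0+\e\|u\|_\cU^2$. By \eqref{stat}, the optimal gain for this cost is
$\Theta_\e=-(\cR+\e)^{-1}(\cS+\cB^*\cP_\e)$. The inverse exists because $\cR=\Sigma\ges0$.

\begin{corollary}\label{cor:D0}
Let $\cD=0$ and let Problem {\rm(MF-SLQ)} be open-loop solvable.
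\begin{enumerate}[\rm(i)]
\item For a.e.\ $s$, $\Theta_\e(s)\xi\to\Theta(s)\xi$ as $\e\downarrow0$, for all $\xi$ in the domain of $\Theta(s)$.
\item Suppose that $\cR(s)$ has closed range and $\cR(s)^\dag$ is uniformly bounded, for instance $\cR=0$.
Then $\Theta(s)$ is everywhere defined and $\|\Theta(s)\|\les K(1+\kappa(s)^2)$ for a.e.\ $s$.
If moreover $\kappa$ is locally bounded on $[0,T)$, then $\f$ has exactly one outcome at each initial pair.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\cK_\e=(\cP_\e-\cP)/\e$ and $u_\e=-(M_s+\e)^{-1}N_s\xi$. Comparing the costs of $u_\e$ and $U_s\xi$ gives
$\|u_\e\|_\cU^2\les(\cK_\e(s)\xi,\xi)\les\|U_s\xi\|_\cU^2$.
Since $u_\e\to U_s\xi$, we have $0\les\cK_\e\les\cK$ and $\cK_\e\to\cK$ strongly.
Now (i) follows from the spectral theorem and
$$\Theta_\e=-(\cR+\e)^{-1}\cL-\e(\cR+\e)^{-1}\cB^*\cK_\e.$$
In (ii) the domain is both dense and closed, and the bound follows from \eqref{Theta}.
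Uniqueness follows from Gronwall's inequality on $[t,T']$ for each $T'<T$.
\end{proof}

In \cite[Example 5.1]{SW} one has $\cR=0$, $\cB=I+\dbE$ and $\cK(s)=\frac{1}{1-s}(I-\dbE)+\frac{1}{4(1-s)}\dbE$.
Formula \eqref{Theta} returns the gain $-\frac1{1-s}I+\frac1{2(1-s)}\dbE$ found there.

\begin{remark}\label{rem:nonunique}
Uniqueness of outcomes cannot be added to Theorem \ref{thm:main}, whichever strategy is used.
Let $T=1$, $dX=u\,ds$ and $I_k=[2^{-k-1},2^{-k})$ for $k\ges0$. Let $\chi_k$ be the sign of the increment of $W$ over $I_{k+1}$.
Take no terminal cost, and the running cost $\|4^{-k-1}u-\chi_k\dbE[\chi_{k+1}X]\|^2$ on $I_k$.
For $t>0$ exactly one control has cost zero, and for $t=0$ the control $u=0$ has cost zero.
If $c_{k+1}=2^{-k-1}c_k$, the control equal to $2^{k+1}c_k\chi_k$ on $I_k$ is square-integrable and has cost zero at $(0,0)$,
for every $c_0\in\dbR$. Its tails are the unique optimal controls at positive times.
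So all these controls are outcomes at $(0,0)$ of any strategy that is optimal on every $(t,1)$.
\end{remark}

\section{Controlled Diffusion and Nonexistence of Feedback}\label{sec:neg}

We write $\cD\ne0$ if $\cD(s):\cV_s\to\cX_s$ is nonzero on a set of times of positive measure.
By separability and density, this means that $\cD w\ne0$ for some bounded control $w$.

\begin{theorem}\label{thm:neg}
Let {\rm(H1)} hold and $\cD\ne0$. There is a cost functional satisfying {\rm(H2)}, with $\cG=0$ and
$\big(\begin{smallmatrix}\cQ&\cS^*\\ \cS&\cR\end{smallmatrix}\big)\ges0$, such that:
\begin{enumerate}[\rm(i)]
\item Problem {\rm(MF-SLQ)} is uniquely open-loop solvable, and $\sup_t\kappa(t)<\infty$;
\item for some $t_0\in(0,T)$, no weak closed-loop strategy, affine or not, is optimal on $(t_0,T)$.
\end{enumerate}
\end{theorem}

The idea is as follows. A random initial state can store an arbitrary $L^2$ function of time, and the noise records the control.
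Weighted expectations can compare the two over every dyadic interval.
The cost will make each discrepancy use up control energy, and the total energy is finite only if the control reproduces the stored function.

\begin{proof}
We may assume $b=\sigma=0$. In the general case, apply the cost below to $X-X_*$, where $X_*$ solves \eqref{state} from $(0,0)$
with $u=0$. This only adds linear terms and a term independent of $(\xi,u)$.

\medskip
{\it Step 1: The cost functional.}

There are a bounded control $w$ with $\|w(s)\|=1$ for all $s$, and a Borel set $E_0$ of positive measure on which $\|\cD w\|$ is
bounded away from zero. Put $\zeta_0=\one_{E_0}\cD w/\|\cD w\|^2$, a bounded process.
In this proof $K$ depends only on the state equation and on the bounds for $w$ and $\zeta_0$, and $|\cdot|$ also denotes Lebesgue measure.

Let $\ell>0$ be small, as specified below. Choose $I_0=[t_0,t_0+\ell)$ with $t_0>0$, $t_0+2\ell<T$ and $|E_0\cap I_0|>0$.
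The letter $I$ will range over the half-open dyadic subintervals of $I_0$, and $I^+=I+|I|$ is the adjacent interval on the right.
Choose successively disjoint, compact, nowhere dense sets $E_I\subseteq I^+$ of positive measure with $\sum_I|E_I|<|E_0\cap I_0|$.
Then
$$E=(E_0\cap I_0)\setminus\bigcup_IE_I$$
has positive measure. Functions on $E$ are extended by zero.

Let $\tau$ be the first time at which $|\int_0^\cdot\one_E\zeta_0\,dW|$ reaches a fixed level, and put
$\zeta=\one_E\one_{[0,\tau]}\zeta_0$. Each $\int_I\zeta\,dW$ is bounded. If the level is large enough, then
$$c(s)=(\zeta(s),\cD(s)w(s))\in[\tfrac12,1],\qquad s\in E.$$
The functions $\one_{I\cap E}$ span a dense subspace of $L^2(E)$. Orthonormalize them, and map the resulting basis to independent
symmetric $\cF_{t_0}$-measurable signs multiplied by a fixed unit vector.
This gives an isometry $\iota:L^2(E)\to\cX_{t_0}$ such that each $\iota\one_{I\cap E}$ is bounded.
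We regard its adjoint $\iota^*$ as defined on $\cX_T$. Put
$$\eta_I=|I|^{-1/2}\Big(\int_I\zeta\,dW-\iota\one_{I\cap E}\Big),\qquad
\theta(s)=\sum_I|E_I|^{-1/2}\one_{E_I}(s)\,\eta_I.$$
Let $\gamma(s)=0$ on $E$ and $\gamma(s)=(1+\|\theta(s)\|_{L^\infty})^{-1}$ off $E$.
The process $\gamma\theta$ is bounded and progressively measurable. Hence
$$J(t,\xi;u)=\int_t^T\Big\{\|u-(w,u)w\|^2+\gamma^2\big[(w,u)-(\theta,X)\big]^2\Big\}ds$$
satisfies (H2) and has positive semidefinite weights. It vanishes exactly when
\begin{equation}\label{zero}
u=yw\ \text{ for a deterministic }y\in L^2(t,T),\qquad y=(\theta,X)\ \text{ a.e. on }(t,T)\setminus E.
\end{equation}
To prove (i), we show that \eqref{zero} has exactly one solution, and that $\|y\|_{L^2}\les K\|\xi\|$.
Condition \eqref{zero} forces $y=0$ before $t_0$, so we may assume $t\ges t_0$.

\medskip
{\it Step 2: A formula for $(\eta_I,X(s))$.}

Let $y\in L^2(t,T)$ be arbitrary and let $X$ be the state of $u=yw$. Extend $X$ to $[t_0,t]$ by $X(s)=\dbE_s\xi$.
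Then $dX=\alpha\,ds+\beta\,dW$ on $[t_0,T]$, with $\alpha=0$ before $t$, and
$$\int_{t_0}^t\|\beta\|^2ds\les\|\xi\|^2,\qquad
\sup_s\|X(s)\|^2+\int_{t_0}^T\|\alpha\|^2ds\les K\big(\|\xi\|^2+\|y\|_{L^2}^2\big).$$
Define two elements of $L^2(E)$ by
$$\psi_0=\int_{I_0}\one_{(r,T)}\,\iota^*\alpha(r)\,dr,\qquad \psi=(\zeta,\beta)-\iota^*\xi-\psi_0.$$
Stochastic integrals after $t_0$ are orthogonal to $\cX_{t_0}$, so $\iota^*X(s)=\iota^*\xi+\int_{t_0}^s\iota^*\alpha\,dr$.
Together with It\^o's isometry, this gives for $s\in I^+$
\begin{equation}\label{read}
(\eta_I,X(s))=|I|^{-1/2}\int_I\psi\,dr+\delta_I(s),
\end{equation}
where
$$\delta_I(s)=|I|^{-1/2}\int_{\inf I}^s\Big(\int_I\zeta\,dW-\iota\one_{I\cap E\cap(0,r]},\ \alpha(r)\Big)dr.$$
The first argument of this inner product has norm at most $K|I|^{1/2}$. Thus $|\delta_I(s)|^2\les K|I|\int_{I\cup I^+}\|\alpha\|^2dr$.
Summing first over the intervals of length $2^{-k}\ell$ and then over $k$, we get
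\begin{equation}\label{err}
\sum_I\sup_{s\in I^+}|\delta_I(s)|^2\les K\ell\,\big(\|\xi\|^2+\|y\|_{L^2}^2\big).
\end{equation}

\medskip
{\it Step 3: Unique open-loop solvability.}

Suppose that \eqref{zero} holds. For $I\subseteq[t,T)$, the integral $\int_{E_I}y^2ds$ is the average of $(\eta_I,X(s))^2$ over $E_I$.
By \eqref{read} and \eqref{err},
$$\sum_{I\subseteq[t,T)}\frac1{|I|}\Big(\int_I\psi\,dr\Big)^2<\infty.$$
The part of this sum with $|I|=2^{-k}\ell$ converges to $\int_t^T\psi^2dr$ as $k\to\infty$, because dyadic averages converge in $L^2$.
Hence $\psi=0$ on $(t,T)$.

On $E\cap(t,T)$ we have $(\zeta,\beta)=(\zeta,\cC X)+cy$. It follows that \eqref{zero} is equivalent to the equation
$y=\cT_0\xi+\cT_1(\xi,y)$ in $L^2(t,T)$, where
$$\begin{array}{lll}
\cT_0\xi=c^{-1}\iota^*\xi,&\cT_1(\xi,y)=c^{-1}[\psi_0-(\zeta,\cC X)]&\text{on }E,\\[4pt]
\cT_0\xi=|E_I|^{-1/2}|I|^{-1/2}\displaystyle\int_{I\cap(0,t)}\psi\,dr,\quad&\cT_1(\xi,y)=|E_I|^{-1/2}\delta_I\quad&\text{on }E_I,
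\end{array}$$
and both vanish elsewhere. Indeed, on $E$ the equation says that $\psi=0$ after $t$, and off $E$ it then says that $y=(\theta,X)$.
The restriction of $\psi$ to $(0,t)$ depends only on $\xi$, and its norm is at most $K\|\xi\|$.

An interval $I$ contributes to $\cT_0\xi$ only if $\inf I<t<\inf I+2|I|$. There are at most two such intervals of each length
$\ell_k=2^{-k}\ell$. By Hardy's inequality, their total contribution to $\|\cT_0\xi\|_{L^2}^2$ is at most
$$\sum_k\frac2{\ell_k}\Big(\int_{t-2\ell_k}^t|\psi|\,dr\Big)^2\les8\int_0^\infty\Big(\frac1x\int_{t-x}^t|\psi|\,dr\Big)^2dx
\les32\int_0^t\psi^2dr.$$
Using also \eqref{err} and $|E|\les|I_0|=\ell$, we obtain
\begin{equation}\label{contr}
\|\cT_0\xi\|_{L^2}\les K\|\xi\|,\qquad\|\cT_1(\xi,y)\|_{L^2}\les K\sqrt\ell\,\big(\|\xi\|+\|y\|_{L^2}\big).
\end{equation}
The map $\cT_1$ is linear in $(\xi,y)$, and $K$ does not depend on $\ell$ or $t$.
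For small $\ell$ the equation therefore has a unique solution, and $\|y\|_{L^2}\les K\|\xi\|$. This proves (i).

\medskip
{\it Step 4: No strategy is optimal on $(t_0,T)$.}

Let $t=t_0$ and $\xi=\iota(cf)$ with $f\in L^2(E)$. By \eqref{contr}, the solution satisfies
$\|y|_E-f\|_{L^2}\les K\sqrt\ell\,\|f\|_{L^2}$.
For small $\ell$, the map $f\mapsto y|_E$ is thus invertible on $L^2(E)$, and its inverse has norm at most $2$.
So for each $I$ there is an initial state whose optimal pair $(X_I,u_I)$ satisfies
$$u_I=\one_Iw\ \text{ a.e. on }E,\qquad\sup_s\|X_I(s)\|\les K|I|^{1/2}.$$
The optimal pair for $\xi=0$ is $(0,0)$.

Suppose that $\f$ is optimal on $(t_0,T)$. By uniqueness, these countably many controls are outcomes of $\f$.
So for a.e.\ $s\in E$ the graph of $\f(s,\cdot)$ contains $(0,0)$, and it contains $(X_I(s),w(s))$ for every $I\ni s$.
Let $|I|\to0$. Since the graph is closed, it contains $(0,w(s))$. This is impossible, because $w(s)\ne0$.
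\end{proof}

Corollary \ref{cor:equiv} and Theorem \ref{thm:neg} together give the characterization announced in the introduction.

\begin{theorem}\label{thm:iff}
For a state equation satisfying {\rm(H1)}, the following statements are equivalent:
\begin{enumerate}[\rm(i)]
\item $\cD(s)=0$ for a.e.\ $s$;
\item for every cost satisfying {\rm(H2)}, open-loop solvability is equivalent to weak closed-loop solvability;
\item for every cost satisfying {\rm(H2)} with $J^0\ges0$, unique open-loop solvability implies weak closed-loop solvability.
\end{enumerate}
\end{theorem}

\section{An Example}\label{sec:ex}

The cost in Theorem \ref{thm:neg} uses weighted expectations and is very irregular in time.
The next example has an indefinite terminal weight, but it involves only the plain expectation $\dbE[u]$.
It has exactly the form studied in \cite{SW}, except that one bounded coefficient is random.

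\begin{example}
Let $T=2$, $n=2$ and $m=1$. On $L^2(1,2)$ consider the Abel operator
$(\mathbf Af)(x)=\int_1^x(x-r)^{-2/3}f(r)\,dr$, which is injective. The kernel of $\mathbf A^*\mathbf A$ is
$$k(s,r)=\int_{s\vee r}^2(x-s)^{-2/3}(x-r)^{-2/3}dx\les K|s-r|^{-1/3},$$
and it is monotone in $r$ on each side of $s$.
Let $\tau$ be the first time $s$ at which the $\frac25$-H\"older seminorm of $W$ on $[0,s]$ exceeds a fixed level.
Choose the level so that $p(s)=\dbP(\tau\ges s)\ges\frac12$ on $[0,2]$. With $W^\tau=W(\cdot\wedge\tau)$, define
$$a(s)=\int_1^sk(s,r)\,dW^\tau(r)-\int_0^1k(s,r+1)\,dW^\tau(r),\qquad s\in[1,2].$$
Integration by parts bounds the part of either integral at distance between $2^{-j-1}$ and $2^{-j}$ from the singularity by
$K2^{j/3}2^{-2j/5}$. Hence $a$ is bounded. Consider
$$\left\{\begin{aligned}
dX_1(s)&=\one_{[1,2]}(s)\,p(s)^{-1}\dbE[u(s)]\,dW(s),\\
dX_2(s)&=\one_{[1,2]}(s)\,a(s)\,\dbE[u(s)]\,ds,
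\end{aligned}\right.$$
with the cost functional
$$J(t,\xi;u)=2\dbE[X_1(2)X_2(2)]+\int_t^2\big\{\dbE|u(s)|^2-\one_{[1,2]}(s)|\dbE[u(s)]|^2\big\}ds.$$

We first show that the problem is uniquely open-loop solvable.
Before time $1$ the state does not move and the best control is zero, so let $t\ges1$.
Write $\xi_1=\dbE[\xi_1]+\int_0^t\beta\,dW$, with $\beta=0$ after $t$, and put
$$\bar\beta(r)=\dbE[\one_{\{r\les\tau\}}\beta(r)],\qquad f(r)=\bar\beta(r)-\bar\beta(r-1),\qquad y=\one_{[t,2]}\dbE[u].$$
By It\^o's isometry, for $s\ges t$,
$$\dbE[a(s)X_1(s)]=\int_t^sk(s,r)y(r)\,dr+\int_1^2k(s,r)f(r)\,dr.$$
Since $X_1$ is a martingale, $\dbE[X_1(2)X_2(2)]=\dbE[\xi_1\xi_2]+\int_t^2y\,\dbE[aX_1]\,ds$. Therefore
$$J(t,\xi;u)=2\dbE[\xi_1\xi_2]-\|\mathbf Af\|_{L^2}^2+\|\mathbf A(y+f)\|_{L^2}^2+\int_t^2\|u-\dbE[u]\|^2ds.$$
On $(1,t)$ the function $\mathbf A(y+f)$ does not depend on $y$. On $(t,2)$ it vanishes for exactly one $y$, namely
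\begin{equation}\label{ustar}
u^*(s)=\bar\beta(s-1)-\frac{\sqrt3}{2\pi}\int_1^t\Big(\frac{t-r}{s-t}\Big)^{1/3}\frac{f(r)}{s-r}\,dr,\qquad s\in(t,2).
\end{equation}
This is the classical formula for a truncated fractional integral \cite{SKM}. It follows from the beta integral
$$\frac{\sqrt3}{2\pi}\int_t^x(x-s)^{-2/3}\Big(\frac{t-r}{s-t}\Big)^{1/3}\frac{ds}{s-r}=(x-r)^{-2/3},\qquad r<t<x.$$
The kernel in \eqref{ustar} is homogeneous of degree $-1$ in $(s-t,t-r)$, and $\int_0^\infty v^{-1/6}(1+v)^{-1}dv<\infty$.
By \cite[Theorem 319]{HLP} it is bounded on $L^2$, uniformly in $t$.
Thus $u^*$ is the unique optimal control, and $\|u^*\|_\cU\les K\|\xi\|$.

Next we show that no strategy is optimal on $(1,2)$. For $t=1$, formula \eqref{ustar} reads
$$u^*(s)=\dbE\big[\one_{\{s-1\les\tau\}}\beta(s-1)\big].$$
So the optimal control evaluates the It\^o integrand of the random variable $X_1(s)$ at the single time $s-1$.
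For a dyadic interval $I\subseteq[0,1)$, take $\beta=\one_I/p$, $\dbE[\xi_1]=0$ and $\xi_2=0$.
Then $u^*=\one_{I+1}$, while the optimal state satisfies $\sup_s\|X(s)\|\les K|I|^{1/2}$.
As in Step 4 above, the graph of an optimal strategy would contain both $(0,0)$ and $(0,1)$ for a.e.\ $s\in(1,2)$.

Here $\Sigma(s)=I-\dbE$ for $s>1$. Its kernel consists of the deterministic controls, and these do produce noise.
So \eqref{ker} fails in just one direction.
\end{example}

\end{document}
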